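# ON THE SCOPE OF A GENERAL STOCHASTIC APPROXIMATION PROCEDURE

Claude

*Autonomous unpublished manuscript*

62L20, 62G05

We determine which parameters of an unknown distribution can be found from independent observations by a one-dimensional stochastic approximation procedure whose adjustments are Lipschitz in the current estimate. Linear adjustments always suffice. For discrete laws, and for densities with $\int p\log^+p<\infty$, they reach every parameter that has a consistent estimator. We also find the best rates of linear procedures for polynomial parameters on a finite sample space, and the best exponents of general procedures for smooth functions of bounded moments that are not monotone under mixing.

## 1. Introduction

Much of the appeal of stochastic approximation is that nothing need be remembered except the current estimate. Robbins and Monro [19] showed that a root can be found in this way, Kiefer and Wolfowitz [14] added maxima, and Burkholder [6] added further features, including the mode of a unimodal density. Evans and Weber [11] dispensed with a fixed regression model and gave conditions on the adjustments themselves. Their first condition is that the expected adjustment should eventually point towards the target.

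How far can this list of targets be extended? A sign condition of this kind, imposed at each fixed value of the estimate, is a serious restriction. The expected adjustment is affine in the law of the observation, so the target for a mixture of two laws must lie between the targets for the two laws. This argument is due to Osband [17]; see also Gneiting [13]. It excludes the variance, the expected shortfall and the highest mode of a multimodal density.

The established remedy is to carry auxiliary estimates, as Bardou, Frikha and Pagès [3] do for expected shortfall and Agrawal, Prashanth and Maguluri [2] do for variances. Frongillo and Kash [12] study how many are needed with a fixed estimating equation. Dearborn and Frongillo [10] show that, over a rich family of densities, no finite number suffices for the mode. In a different direction, Cover [9] showed that a discrete memory of fixed size can test hypotheses consistently if its rule varies with time.

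In this note it is shown that, for independent and identically distributed observations, no auxiliary estimate is needed once the sign condition is dropped. A single linear recursion with small prescribed coefficients can reach any parameter that a Lipschitz recursion in any finite dimension can reach. Under a mild integrability condition on the densities, it can reach any parameter that is consistently estimable at all. (For the existence of unrestricted consistent estimators see Le Cam and Schwartz [15].)

The cost is in speed. Over the laws of full support on a finite set, the best rate of a linear procedure for the $k$-th central moment is $n^{-1/(2k)}$. Nonlinear procedures can do better. With gains $n^{-\gamma}$, $0<\gamma<1$, the supremum of their exponents is $\min(1/2,1-\gamma)$ for every smooth function of finitely many bounded moments that Osband's argument excludes.

## 2. Notation and Results

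Let $Y_1,Y_2,\ldots$ be independent with common law $P$, an unknown member of a family $\mathcal P$ of laws on a measurable space $S$. The target is a function $T:\mathcal P\to\mathbb R$. A *procedure* starts from a constant $X_1$ and sets

$$X_{n+1}=X_n-V_n,\qquad V_n=v_n(X_n,Y_n),$$

where the measurable functions $v_n$ are chosen in advance and do not depend on $P$. It has *gains* $\{a_n\}$ if, for all $x,x',y$,

$$|v_n(0,y)|\le a_n,\qquad |v_n(x,y)-v_n(x',y)|\le a_n|x-x'|. \tag{1}$$

Some such regularity is needed, since otherwise past data could be written into the remote digits of $X_n$ and read back. The procedure is *linear* if $v_n(x,y)=A_n(y)x-B_n(y)$.

Write $Pg=\int g\,dP$. A *polynomial* of degree at most $k$ is a function $P\mapsto q(Pg_1,\ldots,Pg_d)$, where the $g_i$ are bounded and measurable and $q$ is a real polynomial of degree at most $k$. Supremum norms, on $S$ or on $\mathcal P$, are written $\|\cdot\|$. Put

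$$R_n=\sup_{P\in\mathcal P}\{E_P(X_n-T(P))^2\}^{1/2}.$$

THEOREM 1. *The following are equivalent.*

*(i) $T$ is the pointwise limit on $\mathcal P$ of a sequence of polynomials.*

*(ii) For each positive sequence with $\sum a_n=\infty$ there is a linear procedure with gains $\{a_n\}$ such that $X_n\to T(P)$ almost surely, for every $P\in\mathcal P$ and every $X_1$.*

*(iii) For some $d$ there is a procedure in $\mathbb R^d$, satisfying (1) with some finite gains, whose first coordinate converges in probability to $T(P)$ for every $P\in\mathcal P$.*

*Suppose that each $P\in\mathcal P$ has a density $p$ with respect to one $\sigma$-finite measure $\nu$, and that $\int p\log^+p\,d\nu<\infty$. Then (i) - (iii) are also equivalent to the following.*

*(iv) There are estimators $t_n(Y_1,\ldots,Y_n)$ converging in probability to $T(P)$ for every $P\in\mathcal P$.*

THEOREM 2. *(a) Let $T=q/\ell$, where $q$ and $\ell$ are polynomials of degrees at most $k\ge1$ and $1$ respectively, and $\inf_{\mathcal P}\ell>0$. Then some linear procedure with gains $O(n^{-(k+1)/(2k)})$ has $R_n=O(n^{-1/(2k)})$.*

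*(b) Let $S$ be finite, let every $P\in\mathcal P$ have full support, let $T$ be bounded and let $k\ge2$. If some linear procedure has $R_n=o(n^{-1/(2k)})$, then $\ell T=q$ on $\mathcal P$ for polynomials $\ell$ and $q$ of degrees at most $1$ and $k-1$ respectively, with $\ell$ not identically zero on $\mathcal P$.*

THEOREM 3. *(a) Suppose that $\mathcal P$ contains a segment $P_t=(1-t)P_0+tP_1$, $0\le t\le1$, on which $T$ is continuous and not monotone. Let a procedure have bounded gains with $\sum a_n=\infty$. If $R_n\le\delta_n$, where $\delta_n$ decreases to $0$, then*

$$\sum a_n\delta_n=\infty .$$

*(b) Let $T(P)=F(Pg_1,\ldots,Pg_d)$, with $F\in C^\infty(\mathbb R^d)$ and the $g_i$ bounded and measurable. If $0<\gamma<1$ and $\rho<\min(1/2,1-\gamma)$, then some procedure with gains $n^{-\gamma}$ has $R_n=O(n^{-\rho})$.*

By the Weierstrass theorem, continuous functions of finitely many bounded moments may replace the polynomials in (i). Truncation then shows that (i) holds for the variance on all laws of finite variance, and for the entropy on all laws on $\mathbb N$ of finite entropy.

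Condition (i) also covers global minimisation. Let $\phi(x,y)$ be bounded, measurable in $y$ and continuous in $x\in[0,1]$, and suppose that $r(x)=P\phi(x,\cdot)$ has a unique global minimiser. This point is the limit of

$$\textstyle\sum_{i=0}^k (i/k)e^{-kr(i/k)}\Big/\sum_{i=0}^k e^{-kr(i/k)} .$$

So a linear procedure finds it almost surely, however many local minima there are.

The condition attached to (iv) holds for all laws on a countable set and for all bounded densities. By Parzen [18], it therefore covers the highest mode of a uniformly continuous density on $\mathbb R$, when that mode is unique.

Take $\mathcal P$ in Theorem 2 to be all laws of full support on a finite set of at least two points. For a polynomial of exact degree $k\ge2$ the rate $n^{-1/(2k)}$ is attainable and cannot be improved. This gives $n^{-1/4}$ for the variance and $n^{-1/6}$ for the third central moment. The entropy is not a rational function, so no linear procedure estimates it at a power rate.

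Theorem 3(a) applies to linear and nonlinear procedures alike. With the customary gains $C/n$, it rules out even $R_n=O((\log n)^{-1-\epsilon})$. With gains $n^{-\gamma}$ it rules out every exponent above $1-\gamma$. Exponents above $1/2$ are impossible for any estimator, by the usual comparison of two laws on the segment at distance of order $n^{-1/2}$. Thus, when both parts apply, the supremum of the attainable exponents is $\min(1/2,1-\gamma)$. Whether it is always attained is not settled here.

The mechanism can be seen for the variance of bounded observations. Make five runs of $m$ steps, using in turn the adjustments

$$m^{-3/2}Y_nX_n,\quad m^{-3/2}Y_n,\quad -m^{-3/2}Y_nX_n,\quad -m^{-3/2}Y_n,\quad m^{-2}(X_n-Y_n^2).$$

The first four runs cancel to first order. Dilations and shifts do not commute, however, and a displacement of about $-(EY)^2/m$ remains. With the fifth run the net effect is close to $x\mapsto x-(x-\operatorname{Var}Y)/m$.

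The use of commutators to multiply with little memory goes back to Barrington [4] and Ben-Or and Cleve [5]. Their use to produce nonlinear dependence on an unknown parameter is the basis of ensemble control; see Li and Khaneja [16] and Agrachev, Baryshnikov and Sarychev [1]. The constructions below adapt this idea, and rest on two elementary lemmas.

Let $w_1,\ldots,w_m$ be positive weights with sum $1$ and maximum $w$. A *dilation by $g$* is a run of $m$ steps with adjustments $w_ig(y)x$. A *shift by $h$* is a run of $m$ steps with adjustments $-w_ih(y)$. Either will be called a *move*.

LEMMA 1. *A dilation by $g$ multiplies the estimate by a random factor whose mean is within $e^{\|g\|}\|g\|^2w$ of $e^{-Pg}$ and whose variance is at most $e^{2\|g\|}\|g\|^2w$. A shift by $h$ adds a random amount with mean $Ph$ and variance at most $\|h\|^2w$. Throughout the move, the accumulated factor is within $e^{\|g\|}-1$ of $1$ and the accumulated amount is at most $\|h\|$ in modulus.*

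Proof. The factor is a product of independent terms $1-w_ig(Y)$, each of modulus at most $e^{w_i\|g\|}$. Its mean is $\prod(1-w_iPg)$, and its variance is

$$\prod\{(1-w_iPg)^2+w_i^2\operatorname{Var}_Pg\}-\prod(1-w_iPg)^2 .$$

Compare the products one term at a time, using $|1-u-e^{-u}|\le u^2e^{|u|}$ and $\sum w_i^2\le w$. The other statements are immediate. ∎

A *cycle* with data $g_0,(g_j,h_j)_{1\le j\le J}$ begins with a dilation by $g_0$. Then, for each $j$ in turn, it makes a dilation by $g_j$, a shift by $h_j$ and a dilation by $-g_j$. Call a value *ideal* if it is computed with $e^{-Pg}$ and $Ph$ in place of the random factors and amounts. The ideal effect of the cycle is

$$x\mapsto e^{-Pg_0}x+\sum_j (Ph_j)e^{Pg_j}. \tag{2}$$

The second lemma is a case of the standard high order commutator formulae; explicit versions are given by Childs and Wiebe [7]. Let $\Phi_t$ and $\Psi^\theta_t$ be the flows on $\mathbb R$ of $\dot u=\sin u$ and $\dot u=\cos(u+\theta)$.

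LEMMA 2. *For each integer $r\ge2$ there are real numbers $t_1,\ldots,t_{2J}$ such that*

$$\Psi^\theta_{\kappa t_{2J}}\circ\Phi_{\kappa t_{2J-1}}\circ\cdots\circ\Psi^\theta_{\kappa t_2}\circ\Phi_{\kappa t_1}(u)=u+\kappa^2\cos\theta+O(\kappa^{r+1}), \tag{3}$$

*uniformly in $u$, $\theta$ and bounded $\kappa\ge0$.*

Proof. Work in the free associative algebra on $a,b$, with words longer than $r$ set to zero. The exponentials of Lie elements form a connected Lie group whose Lie algebra is generated by $a$ and $b$. By Chow's theorem [8], each element of this group is a finite product of elements $e^{ta}$ and $e^{tb}$. In particular

$$e^{ba-ab}=e^{t_1a}e^{t_2b}\cdots e^{t_{2J}b}.$$

Substitute $a=\kappa\sin u\,\partial_u$ and $b=\kappa\cos(u+\theta)\partial_u$, for which $ba-ab=\kappa^2\cos\theta\,\partial_u$, and apply both sides to the function $u$. The left side gives $u+\kappa^2\cos\theta$. The right side gives the Taylor polynomial of order $r$ in $\kappa$ of the composition in (3). The remainder is uniform by periodicity. ∎

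**Proof of Theorem 1.** Clearly (ii) implies (iii) and (iv).

*(i) implies (ii).* Replace each $Pg$ in a polynomial by $(e^{tPg}-1)/t$, with $t$ small, and expand. This approximates the polynomial uniformly by a sum of exponentials with arbitrarily small exponents. Hence there are finite sums

$$T_k(P)=\sum_j b_je^{Pg_j},\qquad \|g_j\|\le1/k,$$

with $b_j,g_j$ depending on $k$, such that $T_k\to T$ pointwise.

We build the procedure in stages. When the first $k-1$ stages have been fixed, the estimate at their end has modulus at most some constant $K_k$, for all data and all $|X_1|\le k$. Choose $0<\tau\le1/k$ with $\tau\sum|b_j|\le1/k$. Form the cycle with these $g_j$ and with the constant functions $g_0=\tau$ and $h_j=(1-e^{-\tau})b_j$. By (2) its ideal effect is

$$x\mapsto e^{-\tau}x+(1-e^{-\tau})T_k(P).$$

Stage $k$ repeats this cycle $N$ times, where $e^{-N\tau}(K_k+\|T_k\|)\le1/k$.

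If the stage starts from $|x|\le K_k$, its ideal values at the ends of cycles lie between $x$ and $T_k(P)$, and the last is within $1/k$ of $T_k(P)$. In a cycle starting from $z$, the ideal value after each move is within $C(1+|z|)/k$ of $z$, where $C$ is an absolute constant.

The stage has finitely many moves. By Lemma 1 there is a $w>0$ with the following property, for every $P$. If all weights are at most $w$ then, with probability at least $1-2^{-k}$, the actual value after every move is within $1/k$ of the ideal value, simultaneously for all $|x|\le K_k$.

Use the weight $\min(a_n,w)$ at time $n$, reducing the last weight of each move so that the total is $1$. Every move ends, because $\sum\min(a_n,w)=\infty$. The functions $g_j,h_j$ are bounded by $1$, so the procedure has gains $\{a_n\}$.

Fix $P$ and $X_1$. By the Borel-Cantelli lemma, almost surely all but finitely many stages have the stated accuracy. Both the starting value of stage $k$ and $T_k(P)$ then tend to $T(P)$. Hence so do the values at the ends of all moves. The last sentence of Lemma 1 covers the times within moves.

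*(iii) implies (i).* It is enough to show that $\tanh T$ is a pointwise limit of continuous functions $q_n$ of finitely many bounded moments. We may then truncate $q_n$ to $[-1+1/n,1-1/n]$ and apply $\tanh^{-1}$.

Fix $n$. By (1), $X_1,\ldots,X_n$ lie in a fixed ball whatever the data, and on this ball the functions $v_i(\cdot,y)$, $i<n$, are uniformly bounded and uniformly Lipschitz. Partition $S$ into finitely many measurable cells according to the approximate values of these functions on a finite net. If the net and the partition are fine enough, replacing each $Y_i$ by a fixed representative of its cell changes $X_n$ by at most $1/n$.

Thus $E_P\tanh X_n^{(1)}$, where $X_n^{(1)}$ is the first coordinate, is within $1/n$ of a polynomial in the cell probabilities. By bounded convergence it tends to $\tanh T(P)$.

*(iv) implies (i).* Put $f_k=\tanh t_k$ and $H_k(P)=\int f_k\,dP^k$, so that $H_k\to\tanh T$. Take sets $S_m$ of finite $\nu$-measure increasing to $S$. For $k\le m$ choose a finite linear combination $f_{km}$ of indicators of measurable rectangles, with $|f_{km}|\le1$ and

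$$\int_{S_m^k}|f_k-f_{km}|\,d\nu^k\le e^{-km^2}/m .$$

Then $H_{km}(P)=\int f_{km}\,dP^k$ is a polynomial. Separating the samples in which every point lies in $S_m\cap\{p\le e^{m^2}\}$ gives

$$|H_{km}(P)-H_k(P)|\le 1/m+2kP(S\setminus S_m)+2kP(p>e^{m^2}). \tag{4}$$

The last term is at most $2m^{-1}\int p\log^+p\,d\nu$.

Extend $H_{km}$ to real $k\in[1,m]$ by linear interpolation and evaluate it at

$$k=k_m(P)=\min\{m,\ P(S\setminus S_m)^{-1/2}\}.$$

The result is a continuous function of finitely many bounded moments. Since $k_m(P)\to\infty$ and $k_m(P)P(S\setminus S_m)\to0$, it tends to $\tanh T(P)$ by (4). ∎

**Proof of Theorem 2.** *Part (a).* Multiplying $q$ and $\ell$ by a constant, assume that $\ell=Pg_0\ge3$ on $\mathcal P$. Each monomial of $q$ can be written $Pf_1\cdots Pf_k$, with some $f_i$ possibly constant, and

$$\eta\,Pf_k\prod_{i<k}(e^{\eta Pf_i}-1)=\eta^kPf_1\cdots Pf_k+O(\eta^{k+1}).$$

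Expanding, we obtain finitely many bounded functions $g_j,h_j$, not depending on $\eta\in(0,1]$, such that

$$\sum_j\eta(Ph_j)e^{\eta Pg_j}=\eta^kq(P)+O(\eta^{k+1}).$$

Here and below the estimates are uniform in $P$.

Let the $m$-th cycle have data $g_0/m,(\eta g_j,\eta h_j)$, with $\eta=m^{-1/k}$ and all weights equal to $1/m$. The times $n$ in this cycle are of order $m^2$, so the gains are $O(\eta/m)=O(n^{-(k+1)/(2k)})$.

If $\xi_m$ is the estimate at the start of the cycle, then $\xi_{m+1}=U\xi_m+W$ with $(U,W)$ independent of $\xi_m$. Both $U$ and $W$ are fixed polynomials, of degree at most one in each variable, in the independent bounded factors and amounts of the moves. By Lemma 1 and (2),

$$EU=1-\ell/m+O(\eta/m),\qquad EW=q/m+O(\eta/m),\qquad \operatorname{Var}U+\operatorname{Var}W=O(\eta^2/m).$$

Since $q=\ell T$ and $T$ is bounded, for large $m$ we have

$$|E\xi_{m+1}-T|\le(1-2/m)|E\xi_m-T|+Cm^{-1-1/k}.$$

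Induction gives $E\xi_m-T=O(m^{-1/k})$. Next,

$$\operatorname{Var}\xi_{m+1}=EU^2\operatorname{Var}\xi_m+\operatorname{Var}(UE\xi_m+W)\le(1-3/m)\operatorname{Var}\xi_m+Cm^{-1-2/k},$$

so $\operatorname{Var}\xi_m=O(m^{-2/k})$. Within the cycle $|X_n-\xi_m|\le C\eta(1+|\xi_m|)$. Hence $R_n=O(m^{-1/k})=O(n^{-1/(2k)})$.

*Part (b).* Suppose that $R_n=o(n^{-1/(2k)})$ but that no relation $\ell T=q$ of the stated kind holds. We show that the procedure cannot forget its early errors quickly enough.

The polynomials of given degree form a finite-dimensional space of functions on $\mathcal P$. So there is a $c>0$ such that

$$\|\ell T-q\|\ge c\|\ell\|\qquad\text{whenever }\deg\ell\le1,\ \deg q\le k-1. \tag{5}$$

In particular $T$ is not constant. After translating $T$ and $X_n$ we may fix $P_0,P_1\in\mathcal P$ with $T(P_0)=0\ne T(P_1)$.

Let $\mu_n(P)$ and $s_n(P)$ be the mean and variance of $X_n$, and put $\sigma_n^2(P)=\operatorname{Var}_P(B_n-\mu_n(P)A_n)$. Then

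$$\mu_{n+1}=(1-PA_n)\mu_n+PB_n,\qquad s_{n+1}\ge(1-PA_n)^2s_n+\sigma_n^2. \tag{6}$$

For large $n$ we have $s_n(P_0)>0$. Otherwise $X_n$ would not depend on the data, and $|T(P_1)|\le2R_n$.

Let $N$ be large, let $\delta=\sup_{n\ge N}R_n$, and consider $n\ge N$. Constants $C$ will not depend on $N$. From (6),

$$(PA_n)T-PB_n=\mu_n-\mu_{n+1}+(PA_n)(T-\mu_n),$$

so (5) gives $\sup_P|PA_n|\le C\delta$. Define

$$\lambda_n=1-P_0A_n,\qquad \alpha_n=(P-P_0)A_n/\lambda_n,\qquad \beta_n=(P-P_0)(B_n-\mu_n(P_0)A_n),$$

$$l_n=\alpha_n-\log\lambda_n,\qquad L_{ij}=\sum_{i\le n<j}l_n .$$

All of these have degree at most $1$ in $P$. We have $1-PA_n=\lambda_n(1-\alpha_n)$ and $\|\alpha_n\|+\|l_n\|\le C\delta$. The functions $z_n=\mu_n-\mu_n(P_0)$ satisfy

$$z_{n+1}=(1-PA_n)z_n+\beta_n,\qquad\|z_n-T\|\le2\delta. \tag{7}$$

By full support, the oscillation on $S$ of $B_n-\mu_n(P_i)A_n$ is at most $C\sigma_n(P_i)$ for $i=0,1$. Subtracting these two functions bounds the oscillation of $A_n$ as well, since $\mu_n(P_1)-\mu_n(P_0)\to T(P_1)\ne0$. Therefore

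$$\|\alpha_n\|^2+\|\beta_n\|^2\le C\{\sigma_n^2(P_0)+\sigma_n^2(P_1)\}. \tag{8}$$

Put $\epsilon=1/(4k)$. We claim that

$$\|L_{N,2N}\|\le\epsilon\quad\text{for all large }N. \tag{9}$$

If this fails for some large $N$, let $N'\le2N$ be the first index with $\|L_{NN'}\|>\epsilon$. Then $\|L_{Nn}\|\le1$ for $N\le n\le N'$. Since $(1-PA_n)^2\ge e^{-2l_n}-C\alpha_n^2$ and $s_n\le\delta^2$, (6) gives

$$\sigma_n^2\le s_{n+1}-e^{-2l_n}s_n+C\delta^2\|\alpha_n\|^2 .$$

Multiply by $\exp(2L_{N,n+1})$ and sum over $N\le n<N'$. The terms in $s_n$ telescope, leaving $\sum\sigma_n^2\le C\delta^2(1+\sum\|\alpha_n\|^2)$. As $\delta$ is small, (8) yields

$$\sum_{N\le n<N'}(\|\alpha_n\|^2+\|\beta_n\|^2)\le C\delta^2. \tag{10}$$

Let $\eta=K\delta$, where $K$ is large enough that $\|l_n\|\le\eta$ and the sum in (10) is at most $\eta^2$. We fix $K$ below and then take $N$ so large that $\eta$ is small. Starting from $N$, cut $[N,N')$ into successive windows $[i,j)$, each ending at the first $j$ with $\|L_{ij}\|\ge\eta$. A complete window has $\|L_{ij}\|\le2\eta$, so there are at least $\epsilon/(3\eta)$ complete windows.

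Fix one of them. For $i\le n\le j$ we have $\|L_{nj}\|\le4\eta$, and

$$\Pi_n:=\prod_{n\le h<j}(1-PA_h)=e^{-L_{nj}(P_0)}G_n(1),\qquad G_n(\zeta)=\prod_{n\le h<j}(1-\zeta\alpha_h).$$

Here $\sum\alpha_h=L_{nj}-L_{nj}(P_0)$ has norm at most $8\eta$, and $\sum\alpha_h^2\le\eta^2$. The inequality $|1-u|\le\exp(-\operatorname{Re}u+|u|^2/2)$ shows that $|G_n(\zeta)|\le e^9$ for complex $|\zeta|\le1/\eta$. The coefficient of $\zeta^r$ in $G_n$ is a polynomial in $P$ of degree at most $r$, and by Cauchy's estimate its norm is at most $e^9\eta^r$.

It follows that each $\Pi_n$ is within $C\eta^{k-1}$ of a polynomial of degree at most $k-2$, and that $\Pi_i=1-L_{ij}+O(\eta^2)$. By (7),

$$z_j=\Pi_iz_i+\sum_{i\le n<j}\Pi_{n+1}\beta_n .$$

Hence, for some $q$ of degree at most $k-1$, (5) gives

$$c\eta\le\|L_{ij}T-q\|\le C\Big(\delta+\eta^2+\eta^{k-1}\sum_{i\le n<j}\|\beta_n\|\Big),$$

where $C$ does not depend on $K$. Fix $K$ so that also $C\delta\le c\eta/4$. For large $N$, each complete window then has $\sum\|\beta_n\|\ge c\eta^{2-k}/(2C)$. Adding over the windows and using (10), we obtain, with $c'>0$ independent of $N$,

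$$c'\delta^{1-k}\le\sum_{N\le n<N'}\|\beta_n\|\le CN^{1/2}\delta .$$

This contradicts $\delta=o(N^{-1/(2k)})$, and (9) follows.

Finally, (6) and (9) give

$$s_{2N}(P_0)\ge e^{-2L_{N,2N}(P_0)}s_N(P_0)\ge e^{-1/(2k)}s_N(P_0)$$

for all large $N$. Fix such an $N$ and iterate, to get $s_{2^rN}(P_0)\ge e^{-r/(2k)}s_N(P_0)$. But $s_{2^rN}(P_0)\le R_{2^rN}^2=o(2^{-r/k})$ as $r\to\infty$. Since $s_N(P_0)>0$ and $\log2>1/2$, this is impossible. ∎

**Proof of Theorem 3.** *Part (a).* Changing signs if necessary, choose $0<t_0<t<t_1<1$ such that $Q=P_t$ satisfies $T(Q)>\max\{T(P_{t_0}),T(P_{t_1})\}$. Let $I$ be a closed interval of positive length $|I|$ lying strictly between this maximum and $T(Q)$.

For each $x\in I$, continuity gives laws $P',P''$ with parameters in $[t_0,t_1]$ such that $T(P')=T(P'')=x$ and $Q$ is a mixture of $P'$ and $P''$. Moreover $C^{-1}P'\le Q\le CP'$, with $C$ independent of $x$.

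Suppose that $\sum a_n\delta_n<\infty$. Divide time into blocks $[n_j,n_{j+1})$ on each of which the gains have sum between $1$ and $1+\sup a_n$. As $\delta_n$ decreases, $\sum_j\delta_{n_j}<\infty$. For $x\in I$ and $n_j\le n\le n_{j+1}$ put

$$Z_n=\sum_{n_j\le i<n}v_i(x,Y_i)=X_{n_j}-X_n+\sum_{n_j\le i<n}\{v_i(x,Y_i)-v_i(X_i,Y_i)\}.$$

By the second expression and (1), $Z_n$ has $L^2$ norm at most $C\delta_{n_j}$ under both $P'$ and $P''$. By the first expression, its mean under $Q$ is a convex combination of its means under $P'$ and $P''$. Its summands are independent and $Q\le CP'$, so its variance under $Q$ is at most $C$ times its variance under $P'$. Thus $E_Q|Z_n|\le C\delta_{n_j}$.

Now restart the procedure from $x$ at time $n_j$. By (1),

$$E_Q|X_n-x|\le C\delta_{n_j}+\sum_{n_j\le i<n}a_iE_Q|X_i-x|.$$

Gronwall's inequality and the Markov property show that the original procedure satisfies

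$$E_Q\big(|X_{n_{j+1}}-X_{n_j}|\ \big|\ Y_i,\ i<n_j\big)\le C\delta_{n_j}\quad\text{on }\{X_{n_j}\in I\}. \tag{11}$$

Let $x$ be the midpoint of $I$. For large $J$ the event $\{|X_{n_J}-x|<|I|/4\}$ has positive probability under $P'$, and hence under $Q$. Take $J$ so large that also $C\sum_{j\ge J}\delta_{n_j}<|I|/8$.

Given this event, (11) shows that the expected distance travelled by $\{X_{n_j}:j\ge J\}$, up to its first exit from $I$, is less than $|I|/8$. So with conditional probability at least $1/2$ it never leaves $I$. This contradicts convergence in probability to $T(Q)\notin I$.

*Part (b).* It suffices to treat $\gamma\ge1/2$. Rescale so that $\|g_i\|\le1$, and alter $F$ outside $[-1,1]^d$ to make it smooth and $2\pi$-periodic. Its Fourier series gives

$$T(P)=\sum_{\omega\in\mathbb Z^d}c_\omega\cos(Pf_\omega),\qquad f_\omega=\omega\cdot g+\varphi_\omega,$$

where $|\varphi_\omega|\le\pi$ and $c_\omega\ge0$ decreases faster than any power of $|\omega|$.

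Fix $0<\iota<1/(d+4)$ and an integer $r\ge1/\iota$. Put $b=\gamma(1+d\iota)/(1-\gamma)$, so that $b\ge1$. The procedure runs in rounds $j=j_0,j_0+1,\ldots$, where $j_0\ge2$. In round $j$ let

$$m=\lceil j^b\rceil,\qquad\epsilon=j^{2\iota-1}.$$

First multiply the estimate by $1-1/j$, using $m$ equal factors. Then, in the coordinate $u=x/\epsilon$, carry out the composition (3) for each $|\omega|\le j^\iota$ in turn, with $\kappa=j^{-\iota}c_\omega^{1/2}$ and $\theta=Pf_\omega$.

To do this without knowing $P$, write $\Psi_t^\theta(u)=\Psi_t^0(u+\theta)-\theta$. Split each flow $\Phi_t$ or $\Psi^0_t$ into $m$ steps of duration $t/m$. Replace each addition or subtraction of $\theta$ by $m$ steps $u\mapsto u\pm f_\omega(Y_n)/m$.

Every step in round $j$ satisfies (1) with gain at most $Cj^{-\iota-b}$. The times in this round satisfy

$$n\le Cj^{1+b+d\iota}=Cj^{b/\gamma}. \tag{12}$$

These constants do not depend on $j_0$. So the procedure has gains $n^{-\gamma}$ if $j_0$ is large.

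Consider the composition for one $\omega$. It uses a bounded number of sample means in place of $\theta$, each unbiased and with variance $O(j^{2\iota}/m)=O(j^{2\iota-1})$. As a function of these sample means it has uniformly bounded first and second derivatives. By Taylor's theorem and Lemma 2, given the past, its displacement of $u$ has

$$\text{mean }\ j^{-2\iota}c_\omega\cos(Pf_\omega)+O(j^{2\iota-1})\qquad\text{and variance }\ O(j^{2\iota-1}).$$

There are $O(j^{d\iota})$ values of $\omega$, and the omitted Fourier terms have sum $O(1/j)$. Hence the estimates $\xi_j$ at the starts of the rounds satisfy

$$\xi_{j+1}=(1-1/j)\xi_j+(T+e_j+D_j)/j,$$

where $|e_j|\le Cj^{(d+4)\iota-1}$ and the $D_j$ are martingale differences with $ED_j^2\le Cj^{(d+6)\iota-1}$. Equivalently,

$$j(\xi_{j+1}-T)=(j-1)(\xi_j-T)+e_j+D_j .$$

Summing shows that $\xi_j-T$ has $L^2$ norm $O(j^{(d+4)\iota-1})$, uniformly in $P$. Within round $j$,

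$$|X_n-\xi_j|\le|\xi_j|/j+C\epsilon j^{(d+1)\iota},$$

so the same bound holds for $X_n-T$. By (12), $R_n=O(n^{-\rho'})$ with

$$\rho'=(1-\gamma)\frac{1-(d+4)\iota}{1+d\iota}.$$

This exceeds $\rho$ when $\iota$ is small. ∎
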